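# THE EXACT CLASS OF NONEXPANSIVE VISCOSITY MAPPINGS FOR TWO RESOLVENT ITERATIONS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song proved that two viscosity iterations converge strongly to a zero of an accretive operator when the viscosity mapping $f$ is a strict contraction. We find all nonexpansive self-mappings $f$ of a closed convex subset of a Hilbert space for which strong convergence holds whenever the limiting fixed point problem is solvable. They are the demicompact mappings that translate no segment by a nonzero vector perpendicular to it. For every other nonexpansive $f$, and every admissible choice of parameters, the gradient of some smooth convex function produces a bounded divergent sequence. The two conditions remain sufficient in uniformly convex Banach spaces with a uniformly Gâteaux differentiable norm. For nonexpansive mappings on a whole Hilbert space, we also characterize weak convergence under all admissible parameters.

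2020 *Mathematics Subject Classification.* 47J25, 47H06, 47H09.

*Key words and phrases.* accretive operators, viscosity approximation, demicompact mappings, counterexamples.

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real smooth Banach space $E$, and let $J$ be the normalized duality mapping. An operator $A\subset E\times E$ is *accretive* if $\langle u-v,J(x-y)\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. Its resolvents $J_r=(I+rA)^{-1}$ are nonexpansive on their domains. We write $\mathcal A(K)$ for the class of accretive operators with
$$A^{-1}0\neq\emptyset\quad\text{and}\quad D(A)\subset K\subset R(I+rA)\quad\text{for all }r>0.$$
In the spaces considered below, $Pu=\lim_{t\to\infty}J_tu$ defines a retraction of $K$ onto $A^{-1}0$. In a Hilbert space it is the metric projection.

For $f:K\to K$ and $y_1\in K$, Song [13] studied the iterations
$$y_{n+1}=\beta_ny_n+(1-\beta_n)J_{r_n}\big(\alpha_nf(y_n)+(1-\alpha_n)y_n\big),\tag{1.1}$$
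$$y_{n+1}=\alpha_nf(y_n)+\beta_ny_n+(1-\alpha_n-\beta_n)J_{r_n}y_n.\tag{1.2}$$
Here $\alpha_n,\beta_n\in(0,1)$ and $r_n>0$, with $\alpha_n+\beta_n\le1$ in (1.2). We call the parameters *admissible* if
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad0<\liminf\beta_n\le\limsup\beta_n<1,\qquad\liminf r_n>0.$$
Song also assumes $r_n/r_{n+1}\to1$. Our results hold with or without that assumption. His Theorems 4.2 and 4.3 concern a strict contraction $f$ on $K=\overline{D(A)}$, in a reflexive space with a uniformly Gâteaux differentiable norm and a fixed point property. They give strong convergence to the solution of $x=Pf(x)$.

The viscosity method is due to Moudafi [9], and Xu [18] extended it to Banach spaces. The class of mappings $f$ has been enlarged since. Suzuki [14], whose comparison argument Song follows, allowed Meir–Keeler contractions. Kohlenbach and Pinto [7] made that result quantitative and extended it to hyperbolic spaces. Yamada's method [19] treats strongly monotone Lipschitz $I-f$.

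For merely nonexpansive $f$, the equation $x=Pf(x)$ is called a hierarchical fixed point problem. Moudafi [10] obtained weak convergence for it with summable weights. For finite-dimensional convex minimization with slowly vanishing weights, Cabot [2] showed that the distance to the solution set tends to zero. His result on convergence of the whole sequence, like the continuous-time results of Attouch and Czarnecki [1], uses a summability condition linking the weights to the problem.

Our purpose is to find exactly how far the hypothesis on $f$ can be weakened among nonexpansive mappings. Put $G=I-f$. Following Petryshyn [11], call $f$ *demicompact at* $c$ if every bounded sequence $\{v_k\}\subset K$ with $Gv_k\to c$ has a convergent subsequence, and *demicompact* if this holds for all $c\in E$. We say that $f$ has a *perpendicular shift* if there are $x\ne y$ in $K$ with
$$Gx=Gy=c\neq0,\qquad\langle c,J(x-y)\rangle=0.\tag{1.3}$$
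In a Hilbert space, $f$ then translates the segment $[x,y]$ at a right angle to itself.

Fix either iteration and any admissible parameters in a Hilbert space. Theorem 4.5 shows that strong convergence holds, for all initial values and all $A\in\mathcal A(K)$ such that $Pf$ has a fixed point, **if and only if $f$ is demicompact and has no perpendicular shift**. In particular the class does not depend on the parameters. Theorem 4.6 gives the corresponding class for weak convergence, when $K=H$ and all admissible parameters are allowed.

We prove sufficiency in uniformly convex spaces with a uniformly Gâteaux differentiable norm; uniform convexity is not assumed in [13]. Necessity is proved only in Hilbert spaces, by two constructions. The first uses convex hulls of points that visit several targets in turn, a device also found in Cominetti, Roshchina and Williamson [3]. The second uses a slowly turning curve on a sphere, as in Genel and Lindenstrauss [4] and Hundal [6]. For $f=I$ it gives an example of Güler's type [5]. Here these constructions have to be fitted to an arbitrary given $f$ and to given parameters.

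## 2. Preliminaries and basic results

From now on $f:K\to K$ is nonexpansive, the parameters are admissible, and one of the iterations (1.1), (1.2) is fixed.

**Lemma 2.1** (Xu [17, Theorem 2]). *Let $E$ be uniformly convex and $R>0$. There is a continuous strictly increasing function $g$ with $g(0)=0$ such that*
$$\|ta+(1-t)b\|^2\le t\|a\|^2+(1-t)\|b\|^2-t(1-t)g(\|a-b\|)$$
*whenever $\|a\|,\|b\|\le R$ and $t\in[0,1]$.*

**Lemma 2.2** (Reich [12], Takahashi–Ueda [16]). *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $A\in\mathcal A(K)$. For every $u\in K$, the strong limit $Pu=\lim_{t\to\infty}J_tu$ exists and lies in $A^{-1}0$.*

In such a space, $J$ is norm-to-weak* uniformly continuous on bounded sets. We also use Browder's fixed point theorem and the demiclosedness principle for nonexpansive mappings in Hilbert spaces; see [15].

Since $J_rv=J_1\big(J_rv+(v-J_rv)/r\big)$, we have
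$$\|v-J_1v\|\le(2+1/r)\|v-J_rv\|.\tag{2.1}$$
Write the iteration as $y_{n+1}=S_ny_n$. Replacing $f$ by $I$ in $S_n$ gives
$$U_n=(1-\kappa_n)I+\kappa_nJ_{r_n},$$
where $\kappa_n=1-\beta_n$ for (1.1) and $\kappa_n=1-\alpha_n-\beta_n$ for (1.2). Thus $0<\liminf\kappa_n\le\limsup\kappa_n<1$. Both $S_n$ and $U_n$ are nonexpansive self-mappings of $K$, and
$$\|S_nv-U_nv\|\le\alpha_n\|Gv\|.\tag{2.2}$$
As $U_n$ fixes every zero of $A$, it follows that
$$\|S_nv-z\|\le\|v-z\|+\alpha_n\|Gz\|\qquad(z\in A^{-1}0).\tag{2.3}$$

In a Hilbert space, nonexpansiveness of $f$ is equivalent to
$$\langle Gv-Gw,v-w\rangle\ge\tfrac12\|Gv-Gw\|^2.\tag{2.4}$$
For the metric projection $P_C$ onto a closed convex set $C$ and a point $a'\in C$, the inequality $\langle a-P_Ca,a'-P_Ca\rangle\le0$ gives
$$\|P_Ca-a'\|^2\le\sup_{v\in C}\langle a-a',v-a'\rangle.\tag{2.5}$$

## 3. The strong convergence of the iterations

In this section $E$ is uniformly convex with a uniformly Gâteaux differentiable norm, $A\in\mathcal A(K)$, $x=Pf(x)$ and $c=Gx$. As in Maingé [8], we examine the steps at which the distance to $x$ hardly decreases.

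**Lemma 3.1.** *Let $\{v_k\}\subset K$ be bounded, let $n_k\to\infty$, and suppose that*
$$\liminf_{k\to\infty}\frac{\|S_{n_k}v_k-x\|^2-\|v_k-x\|^2}{\alpha_{n_k}}\ge0.\tag{3.1}$$
*Then*
$$v_k-J_1v_k\to0,\qquad Gv_k\to Gx,\qquad\langle Gx,J(v_k-x)\rangle\to0.\tag{3.2}$$

*Proof.* We omit the index $n_k$ and put
$$a=v_k-x,\qquad a'=J_rv_k-x,\qquad b=f(v_k)-f(x).$$
Then $\|a'\|,\|b\|\le\|a\|$ and $a-b=Gv_k-c$.

Step 1. $v_k-J_1v_k\to0$. Lemma 2.1 gives
$$\|Uv_k-x\|^2\le\|a\|^2-\kappa(1-\kappa)g(\|a-a'\|).$$
By (2.2), $Sv_k-Uv_k\to0$. The numerator in (3.1) has nonnegative lower limit, so $a-a'\to0$. Now (2.1) gives the claim, and also $Sv_k-v_k\to0$.

Step 2. $\liminf\langle c,Ja\rangle\ge0$. Put $z_t=J_tf(x)$ and $w_k=J_1v_k$. We have $(f(x)-z_t)/t\in Az_t$ and $v_k-w_k\in Aw_k$. Accretivity and Step 1 imply
$$\liminf_k\langle z_t-f(x),J(w_k-z_t)\rangle\ge0\qquad(t>0).$$
As $t\to\infty$, $z_t\to x$ and $z_t-f(x)\to c$. The claim follows from the uniform continuity of $J$.

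Step 3. For (1.1) put $h=\alpha b+(1-\alpha)a-\alpha c$, so that
$$\|Sv_k-x\|^2\le\beta\|a\|^2+(1-\beta)\|h\|^2.$$
For (1.2) put $h=Sv_k-x=\alpha b+\beta a+\kappa a'-\alpha c$. In both cases $h-a\to0$ and $\liminf(\|h\|^2-\|a\|^2)/\alpha\ge0$.

Apply Lemma 2.1 to $a$ and $b$; in the second case, first split off $a'$ by convexity. For a constant $\sigma>0$ and all large $k$, we get
$$\|h+\alpha c\|^2\le\|a\|^2-\sigma\alpha\, g(\|a-b\|).$$
Also $\|h\|^2\le\|h+\alpha c\|^2-2\alpha\langle c,Jh\rangle$ and $\langle c,Jh-Ja\rangle\to0$. Hence
$$\limsup_k\big[\sigma g(\|a-b\|)+2\langle c,Ja\rangle\big]\le0.$$
By Step 2, both terms tend to zero. □

**Lemma 3.2.** *Let $\rho>0$. Suppose that no sequence in $K$ with $\|v_k-x\|=\rho$ satisfies (3.2). Then, for every bounded $B\subset K$,*
$$\limsup_{n\to\infty}\ \sup_{y_1\in B}\|y_n-x\|\le\rho.$$

*Proof.* There are $\delta>0$ and $N$ such that
$$\|S_nv-x\|\le\rho-\delta\alpha_n\qquad(n\ge N,\ v\in K,\ \|v-x\|=\rho).$$
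Otherwise, taking $\delta=1/k$ and $N=k$ would give a sequence on this sphere satisfying (3.1), and hence (3.2).

Let $n\ge N$ and $y\in K$. If $\|y-x\|\ge\rho$, let $v$ be the point of $[x,y]$ at distance $\rho$ from $x$. Then
$$\|S_ny-x\|\le\|y-v\|+\|S_nv-x\|\le\|y-x\|-\delta\alpha_n.$$
If $\|y-x\|\le\rho$, use (2.3). Thus the finite numbers $e_n=\sup_{y_1\in B}\|y_n-x\|$ satisfy
$$e_{n+1}\le\max\{e_n-\delta\alpha_n,\ \rho+\alpha_n\|c\|\}.$$
Since $\alpha_n\to0$ and $\sum\alpha_n=\infty$, we obtain $\limsup e_n\le\rho$. □

**Theorem 3.3.** *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $A\in\mathcal A(K)$. Suppose that $f$ is nonexpansive and has no perpendicular shift, that $x=Pf(x)$, and that $f$ is demicompact at $Gx$. Then, for admissible parameters and every $y_1\in K$, the sequence $\{y_n\}$ converges strongly to a fixed point of $Pf$.*

*Proof.* Suppose first that $c\ne0$, and let $\rho>0$. A sequence with $\|v_k-x\|=\rho$ satisfying (3.2) would have a strong cluster point $v$. The pair $x,v$ would then satisfy (1.3). So Lemma 3.2 applies for every $\rho>0$, and $y_n\to x$.

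Suppose next that $c=0$. By (2.3), the numbers $\|y_n-x\|^2-\|y_{n+1}-x\|^2$ are nonnegative and summable. As $\sum\alpha_n=\infty$, some subsequence $v_k=y_{n_k}$ satisfies (3.1). By (3.2) and demicompactness, it has a strong cluster point $v$ with $J_1v=v=f(v)$. By (2.3), $\|y_n-v\|$ is nonincreasing. Therefore $y_n\to v=Pf(v)$. □

*Remark 1.* The existence of a fixed point of $Pf$ is necessary for strong convergence. Suppose that $y_n\to y$, and let $\{x_n\}$ be generated with the constant mapping $f(y)$. Then $x_n\to Pf(y)$ by Theorem 3.3. With $\gamma_n=(1-\beta_n)\alpha_n$ for (1.1) and $\gamma_n=\alpha_n$ for (1.2),
$$\|y_{n+1}-x_{n+1}\|\le(1-\gamma_n)\|y_n-x_n\|+\gamma_n\|y_n-y\|.$$
Hence $y_n-x_n\to0$ and $y=Pf(y)$.

## 4. The divergence of the iterations

In this section $E=H$ is a Hilbert space. Let $C_1\supset C_2\supset\cdots$ be nonempty closed convex subsets of $K$ with $\operatorname{diam}C_1\le D<\infty$. Their intersection $C_\infty$ is nonempty by weak compactness. Given positive weights with $\lambda_1\le1/2$ and $\lambda_{j+1}\le\lambda_j/2$, define on $K$
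$$A_m=\sum_{j=1}^m\lambda_j(I-P_{C_j})\qquad(1\le m\le\infty).\tag{4.1}$$
This is the restriction to $K$ of the Lipschitz gradient of the convex function $\frac12\sum_{j=1}^m\lambda_jd(\cdot,C_j)^2$. Its domain is exactly $K$, as in [13]. A superscript $m$ marks the mappings built from $A_m$.

**Lemma 4.1.** (i) *$A_m\in\mathcal A(K)$, its zero set is $C_m$, and $P_{C_m}f$ has a fixed point. If $\{v_i\}\subset K$ is bounded and $v_i-J^m_1v_i\to0$, then $d(v_i,C_j)\to0$ for every finite $j\le m$. Every sequence $\{y_n\}$ generated with $A_m$ is bounded.*

(ii) *If $m<m'\le\infty$ and $v\in K$, then*
$$\|J_r^{m'}v-J_r^mv\|\le2r\lambda_{m+1}\big(D+d(J_r^mv,C_1)\big).\tag{4.2}$$
*Consequently, for fixed $\lambda_1,\dots,\lambda_m$ and $N$, the first $N$ iterates for $A_{m'}$ tend to those for $A_m$ as $\lambda_{m+1}\to0$. This is uniform in $m'$, in the later weights, and in $y_1$ from a bounded set.*

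(iii) *Let $2\le m<\infty$, $a\in C_{m-1}$, $b=P_{C_m}a$ and $v\in[a,b]$. Then $J_r^mv\in[a,b]$ and*
$$U_n^mv-b=\big(1-\tau_n(\lambda_m)\big)(v-b),\qquad\tau_n(\lambda)=\frac{\kappa_nr_n\lambda}{1+r_n\lambda}.$$

*Proof.* (i) We have $A_m=I-T$, where $T$ is a nonexpansive self-mapping of $K$. So $A_m$ is accretive, and the contraction principle gives $K\subset R(I+rA_m)$. For $z\in C_m$,
$$\langle A_mv,v-z\rangle\ge\sum_{j=1}^m\lambda_jd(v,C_j)^2.$$
This identifies the zero set. Applied to $J_1^mv_i$, it also gives $d(v_i,C_j)\to0$. Browder's theorem gives a fixed point of $P_{C_m}f$ in $C_m$. Boundedness follows from Lemma 3.2 with any $\rho>D$.

(ii) If $w=J_r^mv$, then $w=J_r^{m'}\big(v+r(A_{m'}-A_m)w\big)$. Since $d(w,C_j)\le D+d(w,C_1)$ and $\sum_{j>m}\lambda_j\le2\lambda_{m+1}$, we obtain (4.2). The mappings $S_n^{m'}$ are nonexpansive, so the errors of successive steps at most add up.

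(iii) On $[a,b]$ we have $A_mw=\lambda_m(w-b)$. Thus $J_r^mv=b+(v-b)/(1+r\lambda_m)$. □

For the first construction, let $c\ne0$ and $\mu\in\mathbb R$. Let $\{q_k\}$ and $\{a_k\}$ be bounded sequences in $K$ with
$$\|Gq_k-c\|\le4^{-k},\qquad|\langle c,q_k\rangle-\mu|\le4^{-k},\qquad|\langle c,a_k\rangle-\mu|\le4^{-k}.\tag{4.3}$$
The point $p_k=q_k-2^{-k}Gq_k$ lies on $[q_k,f(q_k)]\subset K$. Put
$$Z_k=\overline{\operatorname{conv}}\{p_j,a_j:j\ge k\},\qquad Z_k'=\overline{\operatorname{conv}}\big(\{a_k\}\cup Z_{k+1}\big).$$

**Lemma 4.2.** *There is $M>0$, independent of $k$, the weights and the parameters, with the following property. If $m<\infty$ and $C_m=Z_k$, then the iterates for $A_m$ satisfy*
$$\limsup_{n\to\infty}\ \sup_{y_1\in B}\|y_n-p_k\|\le M2^{-k}$$
*for every bounded $B\subset K$.*

*Proof.* Step 1. There are constants $\gamma,M_0>0$ such that
$$\langle Gv,p_k-v\rangle\le\gamma2^{-k}\big(M_02^{-k}-\|v-p_k\|\big)\qquad(v\in Z_k).\tag{4.4}$$
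Below, implied constants depend only on $c$ and on a number $D_0>\operatorname{diam}Z_1$. By (4.3), $\langle c,p_j\rangle=\mu-2^{-j}\|c\|^2+O(4^{-j})$. Checking the generators of $Z_k'$ therefore gives
$$\langle c,p_k-v'\rangle\le-2^{-k-1}\|c\|^2+O(4^{-k})\qquad(v'\in Z_k').$$
Each $v\in Z_k$ equals $(1-\theta)p_k+\theta v'$ with $v'\in Z_k'$ and $\|v-p_k\|/D_0\le\theta\le1$. Using $\|Gq_k-c\|\le4^{-k}$, we get
$$\langle Gq_k,p_k-v\rangle\le-\frac{\|c\|^2}{2D_0}2^{-k}\|v-p_k\|+O(4^{-k}).$$
For $d=Gv-Gq_k$, inequality (2.4) gives
$$\langle d,p_k-v\rangle\le-\tfrac12\|d\|^2+2^{-k}\|d\|\,\|Gq_k\|\le\tfrac12\,4^{-k}\|Gq_k\|^2.$$
Adding the last two estimates proves (4.4).

Step 2. Let $x=P_{Z_k}f(x)$. Then $\langle Gx,p_k-x\rangle\ge0$, so $\|x-p_k\|\le M_02^{-k}$ by (4.4).

Let $\{v_i\}$ be bounded and satisfy (3.2). By Lemma 4.1(i), $d(v_i,Z_k)\to0$. By (3.2),
$$\langle Gv_i,p_k-v_i\rangle\to\langle Gx,p_k-x\rangle\ge0.$$
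Applying (4.4) to $P_{Z_k}v_i$ yields $\limsup\|v_i-p_k\|\le M_02^{-k}$, and hence $\limsup\|v_i-x\|\le2M_02^{-k}$. So Lemma 3.2 applies with $\rho=3M_02^{-k}$, and we may take $M=4M_0$. □

**Theorem 4.3.** *Let $f$ be a nonexpansive self-mapping of $K\subset H$, and fix any admissible parameters.*

(a) *If $x\neq y$ satisfy (1.3), there is an operator $A_\infty$ of the form (4.1) such that, for every initial value, both $x$ and $y$ are strong cluster points of $\{y_n\}$.*

(b) *If $f$ is not demicompact at some $c\ne0$, there is such an operator, with a unique zero, for which no initial value gives strong convergence.*

*Proof.* In (a), let $q_k$ alternate between $x$ and $y$, and put $\mu=\langle c,x\rangle$. In (b), take a bounded sequence with $Gq_k\to c$ and no convergent subsequence. After passing to a subsequence, it converges weakly and satisfies the first two conditions in (4.3) for some $\mu$. In both cases put $a_k=q_k$ and $C_k=Z_k$.

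Start with $\lambda_1=1/2$ and $n_0=1$. Given $\lambda_1,\dots,\lambda_k$, Lemma 4.2 provides $n_k>n_{k-1}$ such that the iterates for $A_k$ satisfy
$$\|y_{n_k}-p_k\|\le2M2^{-k}\quad\text{whenever }\|y_1\|\le k.$$
By Lemma 4.1(ii), we can choose $\lambda_{k+1}$ so small that the same holds for $A_\infty$ with the bound $3M2^{-k}$.

Thus, for $A_\infty$, we have $y_{n_k}-q_k\to0$ for every initial value. In (b), $p_k$ and $q_k$ have a common weak limit, which is the only point of $C_\infty$. □

This construction relies on the nonzero displacement $c$ to move the iterates. When $c=0$ the operator has to move them instead, through a region where $G$ is negligible.

**Theorem 4.4.** *Let $f$ be a nonexpansive self-mapping of $K\subset H$ that is not demicompact at $0$, and fix any admissible parameters. There are an operator $A_\infty$ of the form (4.1) and an initial value for which $\{y_n\}$ does not converge strongly. The operator has a unique zero, and this zero is a fixed point of $f$.*

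*Proof.* After a translation, there is a sequence $\{q_k\}\subset K$ with
$$q_k\rightharpoonup0,\qquad\|q_k\|\to\rho>0,\qquad Gq_k\to0.$$
Let $D$ be the diameter of its closed convex hull.

Step 1. *A model in $\ell^2$.* Divide the quarter circle from the basis vector $e_k$ to $e_{k+1}$ into $2^k$ equal arcs. List all division points in order as $u_1=e_1,u_2,\dots$, and let $k(j)$ be the index of the quarter circle containing both $u_j$ and $u_{j+1}$. The numbers $\gamma_j=\langle u_j,u_{j+1}\rangle$ are positive and $\sum(1-\gamma_j)<\infty$. So the sequence $s_1=1/2$, $s_{j+1}=\gamma_js_j$ decreases to some $s>0$. Put $\hat a_j=s_ju_j$.

Write $u_{j+1}=\cos\theta\,e_k+\sin\theta\,e_{k+1}$ with $k=k(j)$. Then $\hat a_j-\hat a_{j+1}$ is a positive multiple of $\sin\theta\,e_k-\cos\theta\,e_{k+1}$. This vector is orthogonal to $u_{j+1}$ and has nonpositive inner product with every later $u_i$. Hence
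$$\langle\hat a_j-\hat a_{j+1},\hat a_i-\hat a_{j+1}\rangle\le0\qquad(i>j).\tag{4.5}$$

Step 2. *The times and the weights.* Put $\varepsilon=\rho s/5$, $n_1=1$, $\lambda_1=1/2$ and $\lambda_2=1/4$. Note that $\liminf_n\tau_n(\lambda)>0$ for each $\lambda>0$. Given $n_j$ and $\lambda_{j+1}$, choose first $n_{j+1}>n_j$ and then $\lambda_{j+2}\le\lambda_{j+1}/2$ such that
$$D\prod_{n=n_j}^{n_{j+1}-1}\big(1-\tau_n(\lambda_{j+1})\big)\le\varepsilon2^{-j},\qquad2D\lambda_{j+2}\sum_{n=n_j}^{n_{j+1}-1}r_n\le\varepsilon2^{-j}.\tag{4.6}$$
These choices are not affected by passing to a subsequence of $\{q_k\}$.

Step 3. *The sets.* Each value of $k(j)$ occurs finitely often. So there are positive numbers $\eta_k\downarrow0$ with
$$2\sqrt{\eta_{k(j)}}\le\varepsilon2^{-j},\qquad n_{j+1}\Big(\eta_{k(j)}+\sqrt{2D\eta_{k(j)}}\Big)\le\varepsilon2^{-j}\tag{4.7}$$
for all $j$. Pass to a subsequence such that
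$$\|Gq_k\|\le\eta_k,\qquad|\langle q_k,q_l\rangle-\rho^2\delta_{kl}|\le\eta_k\quad(l\ge k).$$

Let $Q_k=\overline{\operatorname{conv}}\{q_l:l\ge k\}$, which contains $0$. For $v\in Q_k$ and $l\ge k$, (2.4) gives
$$\tfrac12\|Gv-Gq_l\|^2\le\langle Gv,v-q_l\rangle+D\eta_k.$$
Since $v\in Q_k$, we have $\inf_{l\ge k}\langle Gv,v-q_l\rangle\le0$. Therefore
$$\|Gv\|\le\eta_k+\sqrt{2D\eta_k}\qquad(v\in Q_k).\tag{4.8}$$
In particular $f(0)=0$.

Obtain $a_j$ from $\hat a_j$ by replacing each $e_k$ with $q_k$, and put $C_j=\overline{\operatorname{conv}}\{a_i:i\ge j\}$. The coefficients of $\hat a_j$ are nonnegative with sum at most $1$, so $C_j\subset Q_{k(j)}$. Moreover $a_j\rightharpoonup0$, $\|a_j\|\to\rho s$ and $C_\infty=\{0\}$.

By (4.5) and the bound on the inner products,
$$\langle a_j-a_{j+1},a_i-a_{j+1}\rangle\le4\eta_{k(j)}\qquad(i>j).$$
With $b_j=P_{C_{j+1}}a_j$, (2.5) and (4.7) now give
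$$\|b_j-a_{j+1}\|\le\varepsilon2^{-j}.\tag{4.9}$$

Step 4. *The iterates.* Generate $\{y_n\}$ with $A_\infty$ from $y_1=a_1$. For fixed $j$, put $w_{n_j}=a_j$ and $w_{n+1}=U_n^{j+1}w_n$. By Lemma 4.1(iii) and (4.6), these points lie in $[a_j,b_j]\subset C_j$, and $\|w_{n_{j+1}}-b_j\|\le\varepsilon2^{-j}$. By (2.2) and (4.2),
$$\|y_{n+1}-w_{n+1}\|\le\|y_n-w_n\|+\|Gw_n\|+2D\lambda_{j+2}r_n.$$
Summing over $n_j\le n<n_{j+1}$ and using (4.6)–(4.9), we obtain
$$\|y_{n_{j+1}}-a_{j+1}\|\le\|y_{n_j}-a_j\|+4\varepsilon2^{-j}.$$
Thus $\|y_{n_j}-a_j\|\le4\varepsilon<\rho s$ for all $j$. But for every $y\in H$ we have $\|y-a_j\|^2\to\|y\|^2+\rho^2s^2$. So $\{y_n\}$ has no strong limit. □

**Theorem 4.5.** *Let $K$ be a nonempty closed convex subset of a Hilbert space and let $f:K\to K$ be nonexpansive. Fix (1.1) or (1.2) and any admissible parameters. The following are equivalent.*

(a) *$\{y_n\}$ converges strongly for every $y_1\in K$ and every $A\in\mathcal A(K)$ such that $Pf$ has a fixed point.*

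(b) *$\{y_n\}$ converges strongly for every $y_1\in K$ and every operator of the form (4.1).*

(c) *$f$ is demicompact and has no perpendicular shift.*

*Proof.* Lemma 4.1(i) shows that (a) implies (b). Theorems 4.3 and 4.4 show that (b) implies (c). Theorem 3.3 shows that (c) implies (a). □

**Theorem 4.6.** *Let $f$ be a nonexpansive self-mapping of a Hilbert space $H$, and fix (1.1) or (1.2). The following are equivalent.*

(a) *$\{y_n\}$ converges weakly for all admissible parameters, every $y_1\in H$, and every $A\in\mathcal A(H)$ such that $Pf$ has a fixed point.*

(b) *$f$ is demicompact at every $c\ne0$ and has no perpendicular shift.*

*Proof.* Step 1. (b) implies (a). Let $x=Pf(x)$. By Theorem 3.3 we may assume $Gx=0$. Let $\Sigma$ be the set of zeros of $A$ fixed by $f$. By (2.3), $\|y_n-z\|$ is nonincreasing for every $z\in\Sigma$, in particular for $z=x$. The argument in Step 1 of Lemma 3.1 then gives $y_n-J_1y_n\to0$. So all weak cluster points are zeros of $A$.

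If $N\subset\mathbb N$ and $\sum_{n\in N}\alpha_n=\infty$, then some subsequence of $\{y_n\}$ with indices in $N$ satisfies (3.1). By (3.2) and demiclosedness, $\{y_n\}_{n\in N}$ has a weak cluster point in $\Sigma$. Taking $N=\mathbb N$ gives such a point $v$.

Suppose that $w\ne v$ is another weak cluster point, and put
$$\phi_n=\|y_n-w\|^2-\|y_n-v\|^2.$$
Along subsequences converging weakly to $v$ and to $w$, $\phi_n$ tends to $\|w-v\|^2$ and to $-\|w-v\|^2$, respectively. Thus $\phi_n$ diverges, and so $w\notin\Sigma$. Hence $v$ is the only weak cluster point in $\Sigma$.

It follows that $N=\{n:\phi_n\le0\}$ has $\sum_{n\in N}\alpha_n<\infty$. By (2.3) there is a constant $L$ with
$$\phi_{n+1}-\phi_n\le L\alpha_n+\|y_n-v\|^2-\|y_{n+1}-v\|^2.$$
The right side is nonnegative and summable over $N$. However, $\phi_n$ passes infinitely often from below $-\|w-v\|^2/2$ to a positive value, by steps that all start in $N$. This contradiction proves that $y_n\rightharpoonup v$.

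Step 2. (a) implies (b). Theorem 4.3(a) excludes a perpendicular shift. Suppose that $f$ is not demicompact at some $c\ne0$. After a translation and passage to a subsequence, we have a sequence with
$$q_k\rightharpoonup0,\qquad\|q_k\|\to\rho>0,\qquad\sup_{l>k}|\langle q_k,q_l\rangle|\to0,$$
which satisfies the first two conditions in (4.3) with $\mu=0$. Choose $w\perp c$ with $\|w\|=\rho$, and put $a_k=(q_k+w)/2$. Then (4.3) holds. Set
$$C_{2k-1}=Z_k,\qquad C_{2k}=Z_k',\qquad b_k=P_{Z_k'}p_k.$$
Uniformly in $l>k$, as $k\to\infty$,
$$\langle p_k-a_k,p_l-a_k\rangle\to0,\qquad\langle p_k-a_k,a_l-a_k\rangle\to-\rho^2/4.$$
By (2.5), $b_k-a_k\to0$. Thus $p_k\rightharpoonup0$ and $b_k\rightharpoonup w/2$.

Take $y_1=0$, $\beta_n=1/2$, $r_n=1$ and $\lambda_1=1/2$. We define the other weights and the numbers $\alpha_n\le1/(n+1)$ in alternating stages.

Given $\lambda_1,\dots,\lambda_{2k-1}$, append terms $\alpha_n=1/(n+1)$ until their sum exceeds $1$ and the current iterate for $A_{2k-1}$ is within $2M2^{-k}$ of $p_k$. Lemma 4.2 guarantees that this happens. By Lemma 4.1(ii), choose $\lambda_{2k}$ so that this iterate stays within $3M2^{-k}$ of $p_k$ for all $A_m$ with $2k\le m\le\infty$.

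By Lemma 4.1(iii), the mappings $U_n^{2k}$ bring $p_k$ within $M2^{-k}$ of $b_k$ in a number of steps that can be fixed before choosing the new $\alpha_n\le1/4$. Append that many terms, so small that their sum times $\sup_{C_1}\|G\|$ is at most $M2^{-k}$. By (2.2), the resulting iterate for $A_{2k}$ is within $5M2^{-k}$ of $b_k$. Choose $\lambda_{2k+1}$ so that the corresponding iterate for $A_\infty$ is within $6M2^{-k}$ of $b_k$.

The parameters so defined are admissible. The sequence generated with $A_\infty$ has the distinct weak cluster points $0$ and $w/2$, contrary to (a). □

## 5. Some applications

In this section the space is a Hilbert space. Call a nonexpansive mapping *universal* if it satisfies the equivalent conditions of Theorem 4.5. The first consequence limits the comparison principle of Suzuki [14] and Song [13], which passes from constant anchors to viscosity mappings.

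**Corollary 5.1.** *Let $f:K\to K$ be nonexpansive and not universal. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then there is a nonexpansive $T:K\to K$, with a nonempty bounded fixed point set, such that*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$$
*converges strongly for all $u,x_1\in K$, whereas*
$$y_{n+1}=\alpha_nf(y_n)+(1-\alpha_n)Ty_n$$
*fails to converge strongly for some $y_1\in K$.*

*Proof.* Use (1.2) with $\beta_n=(1-\alpha_n)/2$ and $r_n=1$. Take an operator violating Theorem 4.5(b), and put $T=(I+J_1)/2$. Theorem 3.3 applies to constant mappings. □

**Corollary 5.2.** *Suppose that $\|f(x)-f(y)\|<\|x-y\|$ for all $x\ne y$ in $K$. Then $f$ is universal if and only if it is demicompact.*

*Proof.* The mapping $G$ is injective, so there is no perpendicular shift. □

Every Meir–Keeler contraction on $K$ is demicompact. Indeed, by [14, Proposition 2], for each $\varepsilon>0$ it contracts all distances of at least $\varepsilon$ by a fixed factor less than $1$. So $\{v_k\}$ is Cauchy whenever $\{Gv_k\}$ is.

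On the other hand, $f(\xi)=\big((1-1/k)\xi_k\big)_{k\ge1}$ on $\ell^2$ strictly decreases all nonzero distances, and $Ge_k\to0$. The conclusions of Theorems 4.2 and 4.3 in [13] therefore fail for this linear mapping, whichever admissible parameters are chosen.

**Corollary 5.3.** *A linear nonexpansive mapping $f\ne I$ on $H$ is universal if and only if $I-f$ is invertible.*

*Proof.* If $G$ is invertible, Theorem 4.5(c) holds. For the converse, recall that $\ker G=\ker G^*$. If $0\ne e\in\ker G$, choose $x$ with $Gx\ne0$. Then $x$ and $x+e$ satisfy (1.3). If $G$ is injective but not invertible, it has dense range and so is not bounded below. Unit vectors $q_k$ with $Gq_k\to0$ then have no convergent subsequence. □

*Remark 2.* (i) Every nontrivial rotation of $\mathbb R^2$ is universal, although it shortens no distance. The projection $f(\xi_1,\xi_2)=(\xi_1,0)$ is not universal. For this projection $G$ is the gradient of $\xi_2^2/2$. So, for any admissible parameters, Theorem 4.3(a) gives a smooth convex hierarchical minimization problem in the plane on which the iteration diverges from every initial value.

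(ii) Let $f$ be the metric projection onto the closed unit ball of an infinite-dimensional Hilbert space. If $Gv_k\to c\ne0$, then $v_k\to c+c/\|c\|$, so $f$ satisfies Theorem 4.6(b). It is not demicompact at $0$. Thus it belongs to the class for weak convergence but is not universal.
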